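# The Cost of Feedback in Invariant Causal Prediction with Local Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many environments are needed to find the causal parents of a target when each environment has its own linear model and only the noise is invariant. Mey and Castro (2024) apply this model to short windows of a dynamical system, where the target feeds back into later covariates. We determine, up to logarithmic factors, the cost of controlling false discoveries in that situation. With $D$ covariates, $n$ observations per environment and heterogeneity $\delta$, the minimax number of environments is
$$\delta^{-4}\max\{1,\lambda^n/\delta^2\}^{(D-1)/4},$$
where $\lambda$ is the mean sine of the angle between two random directions in $\mathbb R^{D-1}$. If feedback can be excluded, the number is $\delta^{-4}$. The extra factor is paid even on i.i.d. Gaussian data. If the local models have intercepts and $n$ is fixed, no polynomial number of environments suffices. The lower bounds come from a feedback mechanism that imitates i.i.d. data while reversing a causal edge.

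## 1 Introduction

We consider causal parent identification with local linear models. The regression coefficients may change freely between environments, and the noise distribution may not. The method L-ICP of Mey and Castro (2024) accepts a set of covariates when its residual sums of squares are compatible with a common noise level. It reports the intersection of the accepted sets.

A main application is a dynamical system cut into windows. The windows must be short for a linear model to be adequate, so one hopes to compensate by using many of them. Mey and Castro show that the power of L-ICP need not tend to one as the number of environments grows. This raises the question of how much a better procedure could achieve.

Consider, for example, a machine whose controller reacts to the last reading of the target. The covariates then depend on earlier noise, and a procedure has to guard against this dependence. We show that doing so brings a curse of dimensionality into a Gaussian linear model. For windows of fixed length, the smallest heterogeneity that $E$ environments can resolve deteriorates from $E^{-1/4}$ to $E^{-2/(D+7)}$, up to logarithmic factors. We also find the window length at which this cost disappears, with its exact leading constant.

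Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results and the construction behind the lower bounds. Section 5 gives a procedure that attains the minimax rate, and Section 6 discusses limitations. All proofs are in the appendix.

## 2 Related work

Invariant causal prediction is due to Peters et al. (2016), and Pfister et al. (2019) extend it to time series. Goddard et al. (2022) prove lower bounds on its error probability, and Gu et al. (2025) prove computational lower bounds. In these works the causal coefficients are shared by all environments. The lower bound in Theorem 3 of Mey and Castro (2024) concerns local models, but only their own test.

The closest work is on panel data. With feedback and individual-specific coefficients, the mean coefficient is in general not identified (Chamberlain, 2022; Lee, 2026). Bonhomme et al. (2026) characterize all moment conditions that are robust to feedback. They show that a Gaussian random coefficient model has no informative ones, and they note that the absence of such moments does not exclude identification. These works do not give minimax rates. Our construction can be read as a quantitative counterpart of their characterization: it produces the feedback process and controls its dependence on the window length. To our knowledge the resulting rates are new.

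Our upper bound borrows two ideas. Graham and Powell (2012) use units whose design is nearly degenerate. Deshpande et al. (2018) debias adaptive regressions with predictable weights, which in our case come from Kaczmarz's iteration (see Strohmer and Vershynin, 2009). The reduction of a lower bound to two mixtures is standard (Tsybakov, 2009).

## 3 Setting

We observe $E$ independent environments. Environment $e$ contains covariates $X^e_t\in\mathbb R^D$ and targets $Y^e_t$ for $t\in[n]$, with
$$Y^e_t=X^e_t\cdot\beta^e+\varepsilon^e_t .$$
The set of causal parents $S^*$ is the union of the supports of the vectors $\beta^e$. We fix $D\ge3$ and a level $\alpha\in(0,1/3)$.

Like Mey and Castro, we require control of false positives in a broad class and study power in a simple one.

**Assumption 1 (feedback allowed).** There is a $\sigma>0$ such that each $\varepsilon^e_t$ is $\mathcal N(0,\sigma^2)$ and independent of $(X^e_{<t},Y^e_{<t},X^e_{S^*,t})$.

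This implies Assumptions 1 and 3 of Mey and Castro. A procedure $\tilde S$ is *valid* if $\mathbf P(\tilde S\not\subseteq S^*)\le\alpha$ whenever Assumption 1 holds.

**Assumption 2 (i.i.d. data with heterogeneity $\delta$).** All covariate entries and noise variables are independent standard Gaussians, and $|\beta^e|\le2$. For every $S\not\supseteq S^*$, the residual variances $\rho^e_S=1+\sum_{j\notin S}(\beta^e_j)^2$ and their average $\bar\rho_S$ satisfy
$$\frac1E\sum_{e\in[E]}(\rho^e_S-\bar\rho_S)^2\ge\delta^2. \tag{1}$$

For two equally frequent types of environments, the left side of (1) is of order $(1-I_S)^2$, where $I_S$ is the heterogeneity parameter of Mey and Castro.

Let $E^*(n,\delta)$ be the smallest $E\ge2$ for which some valid procedure satisfies $\mathbf P(\tilde S=S^*)\ge1-\alpha$ whenever Assumption 2 holds.

### 3.1 Additional notation

We write $|\cdot|$ for the Euclidean norm, $d=D-1$ and $\ell=\log(1/\delta)$. Positive constants $c,C$ depend only on $D$ and $\alpha$. Terms $o(1)$ refer to $\delta\to0$, uniformly in the other parameters. For a distribution $\mu$ on $\mathbb R^m\setminus\{0\}$, put
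$$\lambda(\mu)=\min_{|v|=1}\int\sin\angle(v,x)\,d\mu(x).$$
All rotation invariant distributions on $\mathbb R^d$ have the same value
$$\lambda=\frac{\Gamma(d/2)^2}{\Gamma(\frac{d-1}2)\,\Gamma(\frac{d+1}2)} .$$
For example, $\lambda=2/\pi$ for $D=3$ and $\lambda=\pi/4$ for $D=4$.

## 4 On the number of environments needed

### 4.1 Control of false positives

L-ICP divides the smallest residual sum of squares by the largest. It rejects $S$ if this ratio lies in the lower $\alpha$-tail of the same ratio for independent chi-squared variables, and it accepts $S$ if all residuals vanish.

The calibration uses *strict exogeneity*: the vector $\varepsilon^e$ is independent of the whole matrix $X^e_{S^*}$. Proposition 2 of Mey and Castro does not list this condition, but it cannot be dropped.

**Proposition 1.** *For every $n\ge3$ there is a model with two covariates that satisfies Assumption 1 and in which L-ICP reports a non-parent with probability tending to one as $E\to\infty$.*

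### 4.2 Control of false negatives

Our main result describes the best that a valid procedure can do.

**Theorem 1.** *For all sufficiently small $\delta$ and all $D\le n\le\ell^2$,*
$$\ell^{-C}\ \le\ \frac{E^*(n,\delta)}{\delta^{-4}\max\{1,\lambda^n/\delta^2\}^{(D-1)/4}}\ \le\ \ell^{C}.$$

For fixed $n$ this gives $E^*=\delta^{-(D+7)/2+o(1)}$. The exponent decreases linearly in $n/\ell$ and reaches $4$ at
$$n=\frac{2\log(1/\delta)}{\log(1/\lambda)} . \tag{2}$$

**Remark 1.** Suppose that validity is required only under strict exogeneity. Then order $\delta^{-4}$ environments are necessary and sufficient for every fixed $n\ge D$. Necessity is shown in Appendix A.3.

For sufficiency, let $S\ne[D]$ and let $\mathrm{RSS}$ have $\nu\ge1$ degrees of freedom. Divide the average of $\mathrm{RSS}^2/(\nu(\nu+2))$ by the squared average of $\mathrm{RSS}/\nu$. For $S=S^*$ the result is $1+O_P(E^{-1/2})$. Under Assumption 2, for $S\not\supseteq S^*$, it is at least $1+\delta^2/25-O_P(E^{-1/2})$.

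The procedure behind Theorem 1 uses times at which the covariates are close to zero, so that the target is almost pure noise. An intercept removes such times, and the cost is then much larger.

**Theorem 2.** *Add an unknown intercept to each local model, bounded by one in absolute value in Assumption 2. Then, for all sufficiently small $\delta$ and all $n\le\ell^2$,*
$$E^*(n,\delta)\ge\frac cn\exp\!\big(c^n/\sqrt\delta\big).$$

Both lower bounds follow from one construction. Let $\mu$ be a distribution on $\{x\in\mathbb R^m:0<|x|\le R\}$ and set $\tau=1/(nR)$. For $h\ge0$, let $P_h$ be the law of $(x_t,W_t,Y_t)_{t\le n}$ when
$$Y_t=x_t\cdot\beta+\big(1+\theta\delta\,\mathbf 1\{|x_t|\ge h\}\big)W_t+\varepsilon_t. \tag{3}$$
Here $\beta\sim\mathcal N(0,\tau^2I)$, the uniform sign $\theta$, the vectors $x_t\sim\mu$ and the variables $W_t,\varepsilon_t\sim\mathcal N(0,1)$ are all independent. In (3), $W$ is a parent of $Y$.

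**Theorem 3.** *Suppose that*
$$q:=\frac{\lambda(\mu)^{n/2}h^2}{60\,n^3R^2\delta}\ge1 .$$
*Then there is a law $Q$ with $\mathrm{TV}(P_h,Q)\le n\exp(-q)$ that is generated as follows. Draw $\beta\sim\mathcal N(0,\tau^2I)$. At time $t$, draw $(x_t,\zeta_t)$ from a kernel depending on $\beta$ and the past observations, draw a fresh $\eta_t\sim\mathcal N(0,2)$, and set*
$$Y_t=x_t\cdot\beta+\eta_t,\qquad W_t=\tfrac12\,(Y_t-x_t\cdot\beta+\zeta_t).$$

Under $Q$ the noise of the target is invariant, and $W$ is a child of $Y$.

***Sketch proof.*** *The next observation depends on $\beta$ through $x_t\cdot\beta$. We choose the kernel so that this projection has the conditional law needed to reproduce (3). Averaged over $x_t$, however, the conditional laws of $\beta$ must agree with what the past already implies. We store the discrepancy in directions that $x_t$ does not probe. Each step enlarges it by a factor of about $1/\lambda(\mu)$, and the kernels are positive with high probability as long as it stays small.*

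## 5 Proposed approach

We now describe the procedure that attains the upper bound. Set
$$h=\ell^{-6}\min\{1,\delta^2/\lambda^n\}^{1/4},\qquad H_2(y;v)=y^2-v,\qquad H_4(y;v)=y^4-6vy^2+3v^2 .$$

**Algorithm 1.** Accept the set $[D]$. For every other set $S$, write $k=|S|$ and $x_t=X_{S,t}$, and compute the following in each environment.

1. Let $\mathbf X$ be the matrix with rows $x_1,\dots,x_k$. Let $G$ be the event that all its singular values are at least one and $|x_{k+1}|\le h$. On $G$, set
$$\hat\beta=\mathbf X^{-1}(Y_1,\dots,Y_k)^\top,\qquad y=Y_{k+1}-x_{k+1}\cdot\hat\beta.$$
2. Start from $r_{k+1}=x_{k+1}$. For $k+1<t\le n$, set
$$w_t=\mathbf 1\{|x_t|\ge1/n\}\,\frac{r_{t-1}\cdot x_t}{|x_t|^2},\qquad r_t=r_{t-1}-w_tx_t .$$
3. Put $\hat z=\sum_tw_t(Y_t-x_t\cdot\hat\beta)$, $\omega=\sum_tw_t^2$ and
$$\psi_j(v)=\mathbf 1_G\,\big(H_j(y;v)-H_j(\hat z;v\omega)\big).$$

Let $N_G=\sum_e\mathbf 1_{G^e}$. Accept $S$ if there is a $v>0$ such that, for both $j=2$ and $j=4$,
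$$v^{-j/2}\Big|\sum_e\psi^e_j(v)\Big|\le\ell\sqrt{N_G+1}+(\ell^5h)^j\sum_e\mathbf 1_{G^e}\frac{|r^e_n|}h . \tag{4}$$
Return the intersection of the accepted sets.

For $S=\emptyset$, the event $G$ is certain, $y=Y_1$ and $\hat z=\omega=r_n=0$. The last term of (4) is an observable bound on the bias that feedback can cause.

**Proposition 2.** *Let $D\le n\le\ell^2$ and $E=\lceil\ell^5\delta^{-4}h^{-d}\rceil$. Under Assumption 1, Algorithm 1 accepts $S^*$ with probability $1-o(1)$. Under Assumption 2, it returns $S^*$ with probability $1-o(1)$.*

This gives the upper bound in Theorem 1.

## 6 Discussion

**Choosing the window length.** For large $D$, the threshold (2) is about $4D\log(1/\delta)$. Below it, each further observation per window divides the rate in Theorem 1 by $\lambda^{-d/4}$. Non-linearity favors short windows, so the two effects have to be balanced.

**False edges in dynamical data.** Mey and Castro attribute the false edges in their Lorenz experiment to non-linearity. Lagged targets violate strict exogeneity, which is a second possible cause. Our results do not say which one dominates in that experiment.

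**Limitations.** We have not optimized the logarithmic factors, and Algorithm 1 takes $\delta$ as an input. Its power is proved only for standard Gaussian covariates. The lower bounds use a different coefficient vector in each environment, so they do not cover alternatives with only two coefficient vectors. We do not claim that Theorem 2 is sharp.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Take $\sigma=1$ and $\beta^e=(1,0)$. The first covariate equals $1$ at time one and $1/(Y_1-1)=1/\varepsilon_1$ afterwards. The second is the child $X_{2,t}=Y_t-X_{1,t}$. Assumption 1 holds with $S^*=\{1\}$. The set $\{1,2\}$ has zero residuals and is accepted. It suffices to show that $\{1\}$ and $\emptyset$ are rejected, since every accepted set then contains $2$.

We use a standard fact about extremes. For $E$ independent $\chi^2_\nu$ variables, the ratio of minimum to maximum, multiplied by $E^{2/\nu}\log E$, converges in law to a positive random variable.

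For $S=\{1\}$, let $\bar\varepsilon$ be the mean of $\varepsilon_2,\dots,\varepsilon_n$ and let $V=\sum_{t\ge2}(\varepsilon_t-\bar\varepsilon)^2\sim\chi^2_{n-2}$. Dropping the first observation gives a lower bound on the residual sum of squares, and the coefficient $1+\varepsilon_1\bar\varepsilon$ gives an upper bound:
$$V\le\mathrm{RSS}\le V+\varepsilon_1^2(1-\bar\varepsilon)^2 .$$
The variables $V$, $\varepsilon_1$ and $1-\bar\varepsilon$ are independent, and the last two have positive densities near zero. Hence $\mathbf P(\mathrm{RSS}\le u)$ is at least a constant times $u^{(n-1)/2}\log(1/u)$ for small $u$. It follows that $\min_e\mathrm{RSS}^e=o_P(E^{-2/(n-1)})$. Also $\max_e\mathrm{RSS}^e\ge\log E$ with probability tending to one. So $\{1\}$ is rejected with probability tending to one.

For $S=\emptyset$, the minimum is $O_P(1)$. Since $Y_2=1/\varepsilon_1+\varepsilon_2$, the maximum exceeds $E^{3/2}$ with probability tending to one. The ratio is therefore $o_P(E^{-2/n}/\log E)$, and $\emptyset$ is rejected as well. ∎

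### A.2 Proof of Theorem 3

Let $P_\circ$ be the joint law of $\beta$ and the data in (3) with $\delta=0$. All expectations in this subsection are under $P_\circ$. We treat
$$\varepsilon_t=Y_t-x_t\cdot\beta-W_t,\qquad\eta_t=W_t+\varepsilon_t,\qquad\zeta_t=W_t-\varepsilon_t$$
as functions of $\beta$ and the data. Since $\eta_t$ and $\zeta_t$ are independent, $P_\circ$ has the form required of $Q$. This settles the case $h>R$, so assume $h\le R$.

Given $\beta$, the first $t$ observations of (3) have density
$$M_t=\frac12\sum_{\theta=\pm1}\ \prod_{i\le t,\ |x_i|\ge h}\exp\big(\theta\delta W_i\varepsilon_i-\delta^2W_i^2/2\big)$$
with respect to $P_\circ$.

Until the last step of the proof, the vectors $x_i$ are held fixed unless we integrate over them explicitly. The vector $\xi_t=(\beta/\tau,W_{\le t},\varepsilon_{\le t})$ is standard Gaussian. Let $\mathcal O_t$ be the linear span of $W_{\le t},Y_{\le t}$, and put $L_t=\mathbf E[M_t\mid\mathcal O_t]$. Then $L_n$ is the density of $P_h$ with respect to the law of the data under $P_\circ$.

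For a function $f$ of a Gaussian vector, let $f^{(k)}$ be its component in the $k$-th Wiener chaos, which is spanned by the Hermite polynomials of degree $k$. Define the Hilbert norm
$$\|f\|_{[q]}^2=\sum_{k\ge0}q^k\,\mathbf E\big[(f^{(k)})^2\big].$$
We use two standard facts (Janson, 1997, Chapters 4 and 5).

- **Second quantization.** A linear map $B$ between spaces of centered Gaussian variables induces a map $\Gamma(B)$ that fixes constants and maps the $k$-th chaos into the $k$-th chaos with norm at most $\|B\|^k$. It satisfies $\Gamma(B'B)=\Gamma(B')\Gamma(B)$. Orthogonal projections induce conditional expectations. In particular, conditioning on a linear subspace is an orthogonal projection for $\|\cdot\|_{[q]}$.
- **Nelson's hypercontractive inequality.** For $q\ge1$, we have $\mathbf E|f|^{q+1}\le\|f\|_{[q]}^{q+1}$.

We first prove three lemmas.

**Lemma 1.** *If $p\ge1$ and $np^2\delta^2\le1/4$, then $\|M_t-1\|_{[p]}\le3np^2\delta^2$.*

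*Proof.* Each factor of $M_t$ is the likelihood ratio of $\mathcal N(0,I+K_\theta)$ to $\mathcal N(0,I)$, where
$$K_\theta=\begin{pmatrix}0&\theta\delta\\ \theta\delta&\delta^2\end{pmatrix}.$$
For symmetric $K,K'$ of norm less than one, the $L^2$ inner product of two such ratios is $\det(I-KK')^{-1/2}$. The Hermite coefficients of the ratio have generating function $\exp(u^\top Ku/2)$. So its odd components vanish, and its component of degree $2k$ is homogeneous of degree $k$ in $K$.

Since $\|pK_\theta\|\le3/4$, the $[p]$-inner product of the factors for $\theta$ and $\theta'$ equals $\det(I-p^2K_\theta K_{\theta'})^{-1/2}$. With $z=2p^2\delta^2$,
$$\det(I-p^2K_\theta K_{\theta'})=1-\theta\theta'z+(p^4-p^2)\delta^4\ge1-\theta\theta'z .$$
The inner product factorizes over time. If there are $j\le n$ factors, then
$$\|M_t-1\|_{[p]}^2\le\frac{(1-z)^{-j/2}+(1+z)^{-j/2}}2-1\le\sum_{i\ge1}(nz)^{2i}\le\frac43(nz)^2 .\qquad∎$$

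Fix a time $t$. The conditional covariance of $\beta$ given $\mathcal O_{t-1}$ is $A=(\tau^{-2}I+\sum_{i<t}x_ix_i^\top)^{-1}$. Its eigenvalues lie between $\tau^2/(1+1/n)$ and $\tau^2$. Put
$$U=A^{-1/2}\big(\beta-\mathbf E[\beta\mid\mathcal O_{t-1}]\big),\qquad s=x_t^\top Ax_t,\qquad u=A^{1/2}x_t/\sqrt s,\qquad Z=u\cdot U .$$
The vector $U$ is standard Gaussian, and we have the orthogonal decompositions
$$\operatorname{span}\xi_{t-1}=\mathcal O_{t-1}\oplus\operatorname{span}U,\qquad\mathcal O_t=\mathcal O_{t-1}\oplus\operatorname{span}(W_t,J),\qquad J=\frac{\sqrt sZ+\varepsilon_t}{\sqrt{1+s}} .$$
Let $\Pi$ denote conditional expectation given $(\mathcal O_{t-1},Z)$. Since $(W_t,\varepsilon_t)$ is independent of $\xi_{t-1}$,
$$\mathbf E[f\mid\mathcal O_t]=\mathbf E[\Pi f\mid\mathcal O_t]\quad\text{for every integrable function $f$ of }\xi_{t-1}. \tag{5}$$

The identity $\sin\angle(v,x)=\min_a|v-ax|/|v|$ shows that an invertible linear map shrinks sines by at most its condition number. Hence, for every unit vector $v$,
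$$\int\sin\angle(v,u)\,d\mu(x_t)\ge\lambda':=\lambda(\mu)\,(1+1/n)^{-1/2}. \tag{6}$$
Finally, set $\kappa=300\,n^5q^2\delta^2(R/h)^4$. By the definition of $q$, we have $\kappa=\lambda(\mu)^n/(12n)$.

The next lemma reproduces $L_t$ without using $\eta_t$.

**Lemma 2.** *There is a function $T_t$ of $(\mathcal O_{t-1},Z,\zeta_t)$, measurable in $x_{\le t}$, such that $\mathbf E[T_t\mid\mathcal O_t]=L_t$ and $\|T_t-1\|_{[q]}\le\kappa$.*

*Proof.* If $|x_t|<h$, then $M_t=M_{t-1}$. Take $T_t=\Pi M_{t-1}$, and apply (5) and Lemma 1.

Otherwise $\tau^2h^2/2\le s\le1$. Define a linear map $B$ on $\mathcal O_t$ as the identity on $\mathcal O_{t-1}$ and by
$$BJ=\sqrt{1+1/s}\;Z,\qquad BW_t=\zeta_t+Z/\sqrt s .$$
The projections of $Z$ and $\zeta_t$ onto $\mathcal O_t$ are $\sqrt{s/(1+s)}\,J$ and $W_t-J/\sqrt{1+s}$. So $B$ followed by projection onto $\mathcal O_t$ is the identity. Moreover,
$$\|B\|^2\le3+2/s\le b:=10n^2R^2/h^2.$$
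Thus $T_t=\Gamma(B)L_t$ has the required conditional expectation. By Lemma 1,
$$\|T_t-1\|_{[q]}\le\|L_t-1\|_{[qb]}\le\|M_t-1\|_{[qb]}\le3nq^2b^2\delta^2=\kappa .$$
In both cases each chaos component is measurable in $x_{\le t}$. ∎

The last lemma stores a discrepancy where the next observation cannot see it. Let $\mathcal H$ be the Hilbert space of functions of $\xi_{t-1}$ with the norm $\|\cdot\|=\|\cdot\|_{[q]}$.

**Lemma 3.** *Let $g\in L^\infty(\mu^{t-1};\mathcal H)$ satisfy $\mathbf E[g\mid\mathcal O_{t-1}]=0$ for almost all $x_{<t}$. Then there is an $N\in L^\infty(\mu^t;\mathcal H)$ such that*
$$\int N\,d\mu(x_t)=g,\qquad\Pi N=0,\qquad\operatorname{ess\,sup}\|N\|\le\operatorname{ess\,sup}\|g\|/\lambda' .$$

*Proof.* Fix $x_{<t}$. We first show that every $f\in\mathcal H$ with $\mathbf E[f\mid\mathcal O_{t-1}]=0$ satisfies
$$\int\|(I-\Pi)f\|\,d\mu(x_t)\ge\lambda'\|f\| . \tag{7}$$
Assume $\|f\|=1$, and expand $f=\sum_a\sum_{k\ge1}\phi_aI_k(f_{a,k})$. Here $(\phi_a)$ is an orthonormal Hermite basis for the functions of $\mathcal O_{t-1}$, and $I_k$ is the natural isometry from symmetric $k$-tensors on $\mathbb R^m$ onto the $k$-th chaos of $U$. The terms with $k=0$ vanish by assumption.

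The operator $\Pi$ projects $f_{a,k}$ onto $u^{\otimes k}$. By the Cauchy–Schwarz inequality,
$$\|\Pi f\|^2=\sum_{a,k}q^{\deg\phi_a+k}\langle f_{a,k},u^{\otimes k}\rangle^2\le\sum_{a,k}q^{\deg\phi_a+k}\,|f_{a,k}(u,\cdot,\dots,\cdot)|^2=u^\top\Sigma u .$$
The matrix $\Sigma$ is positive semidefinite, has trace $\|f\|^2=1$, and does not depend on $x_t$. Write $\Sigma=\sum_i\pi_iv_iv_i^\top$ with orthonormal vectors $v_i$. Concavity of the square root gives
$$\|(I-\Pi)f\|\ge\Big(\sum_i\pi_i\big(1-(u\cdot v_i)^2\big)\Big)^{1/2}\ge\sum_i\pi_i\sin\angle(v_i,u).$$
Now (7) follows from (6).

Let $\mathcal K\subset L^1(\mu^{t-1};\mathcal H)$ consist of all $f$ with $\mathbf E[f\mid\mathcal O_{t-1}]=0$. By (7), the functional
$$(I-\Pi)f\longmapsto\int\langle g,f\rangle\,d\mu^{t-1},\qquad f\in\mathcal K,$$
is well defined on a subspace of $L^1(\mu^t;\mathcal H)$ and has norm at most $\operatorname{ess\,sup}\|g\|/\lambda'$. By the Hahn–Banach theorem, it is represented by some $\tilde N\in L^\infty(\mu^t;\mathcal H)$ with the same bound.

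Put $N=(I-\Pi)\tilde N$. Then $\Pi N=0$ and the norm bound holds. The bounded function $\int N\,d\mu(x_t)-g$ belongs to $\mathcal K$ and is orthogonal to $\mathcal K$, so it vanishes. ∎

**Proof of Theorem 3.** Starting from $F_0=1$, we construct functions $F_t$ of $(x_{\le t},\xi_{t-1},\zeta_t)$ such that
$$\mathbf E_tF_t=F_{t-1},\qquad\mathbf E[F_t\mid\mathcal O_t]=L_t, \tag{8}$$
where $\mathbf E_t$ integrates over $(x_t,\zeta_t)$.

Given $F_{t-1}$, let $g=F_{t-1}-\mathbf E_tT_t$. For every $x_t$ we have $\mathbf E[T_t\mid\mathcal O_{t-1}]=\mathbf E[M_t\mid\mathcal O_{t-1}]=L_{t-1}$, so $\mathbf E[g\mid\mathcal O_{t-1}]=0$. Take $N$ from Lemma 3 and set $F_t=T_t+N$. The first identity in (8) holds by construction. The second follows from Lemma 2 and (5).

The numbers $\gamma_t=\operatorname{ess\,sup}\|F_t-1\|_{[q]}$ satisfy $\gamma_0=0$ and $\gamma_t\le\kappa+(\gamma_{t-1}+\kappa)/\lambda'$. Therefore
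$$\gamma_t\le2n\kappa(\lambda')^{-n}\le4n\kappa\,\lambda(\mu)^{-n}=1/3 .$$

It remains to make the densities nonnegative. From now on, expectations also integrate over the vectors $x_i$. The negative part of $F_t$ satisfies $F_t^-\le|F_t-1|^{q+1}$, so Nelson's inequality gives $\mathbf EF_t^-\le\exp(-q)$.

Define $k_t=F_t^+/\mathbf E_tF_t^+$, with $k_t=1$ if the denominator vanishes. Let $Q$ be the law of the data under the density $\prod_{t\le n}k_t$. Each $k_t$ satisfies $\mathbf E_tk_t=1$ and does not depend on $\eta_t$, so $Q$ has the stated form.

By (8), $F_{t-1}k_t-F_t=F_t^--k_t\,\mathbf E_tF_t^-$. Hence
$$\mathbf E\Big|\prod_{i\le t}k_i-F_t\Big|\le\mathbf E\Big|\prod_{i<t}k_i-F_{t-1}\Big|+2\,\mathbf EF_t^- .$$
Summing over $t$ gives $\mathbf E|\prod_{t\le n}k_t-F_n|\le2n\exp(-q)$. Conditioning on the data turns the two terms into the densities of $Q$ and $P_h$. Thus $\mathrm{TV}(P_h,Q)\le n\exp(-q)$. ∎

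### A.3 Proof of the lower bounds in Theorems 1 and 2

Let $W$ be covariate $D$. For Theorem 1, let $x=(X_1,\dots,X_d)$ and $R=\ell$. For Theorem 2, let $x=(1,X_1,\dots,X_d)$ and $R=\delta^{-1/4}$. In both cases, $\mu$ is the law of $x$ under Assumption 2, conditioned on $|x|\le R$. The excluded event has probability at most $C\exp(-R^2/4)$.

Draw the coefficient vectors independently across environments as $(\beta,1+\theta\delta)$, with $\beta$ and $\theta$ as in (3). Almost surely $S^*=[D]$. We check that Assumption 2 holds with substantial probability.

- For $S=[d]$, the left side of (1) is $4\delta^2(1-\bar\theta^2)$, where $\bar\theta$ is the average sign. It is below $\delta^2$ with probability $1/2$ if $E=2$. For $E\ge3$, this probability is at most $4/(3E)<1/2$.
- If $S$ omits some $j\le d$, then $\mathbf P(|\rho_S^e-\rho_S^{e'}|\le4\delta)\le C\sqrt\delta/\tau=o(1)$ for $e\ne e'$. By Markov's inequality, with probability $1-o(1)$ at least half of the pairs differ by more than $4\delta$. The left side of (1) equals $E^{-2}\sum_{e<e'}(\rho^e_S-\rho^{e'}_S)^2$, which is then at least $2\delta^2$.
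- The bounds on the coefficients hold if $|\beta|\le1$ in every environment. This fails with probability at most $CE\exp(-R^2/4)$.

Suppose that a valid procedure has the required power with $E$ environments. Under this mixture, it reports covariate $D$ with probability at least
$$(1-\alpha)/2-o(1)-CE\exp(-R^2/4).$$
The law $Q^{\otimes E}$ is a mixture of models that satisfy Assumption 1 with $\sigma^2=2$ and $D\notin S^*$. Under it, covariate $D$ is reported with probability at most $\alpha$.

We now compare the two laws. One environment of the first mixture is within total variation $Cn\exp(-R^2/4)$ of $P_0$. Given $x_{\le n}$, the laws $P_0$ and $P_h$ agree unless some $|x_t|<h$. In that case we compare each with $P_\circ$, using Lemma 1 with $p=1$ and $(\sqrt M-1)^2\le(M-1)^2$. The squared Hellinger distance therefore satisfies
$$\int\big(\sqrt{dP_0}-\sqrt{dP_h}\big)^2\le36\,n^3\delta^4\mu(|x|<h).$$
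This quantity is subadditive over products, and its square root bounds total variation. Since $\alpha<1/3$, Theorem 3 gives, whenever $q\ge1$,
$$c\le CEn\big(\exp(-R^2/4)+\exp(-q)\big)+6\sqrt{En^3\delta^4\mu(|x|<h)} . \tag{9}$$

**Theorem 1.** Here $\mu$ is rotation invariant, so $\lambda(\mu)=\lambda$. Choose $h^2=60n^3\ell^4\delta\lambda^{-n/2}$, so that $q=\ell^2$. We may assume $E\le\delta^{-D-4}$, since otherwise the claimed bound already holds. The first term of (9) is then $o(1)$. Since $\mu(|x|<h)\le\min\{1,Ch^d\}$ and $n\le\ell^2$,
$$E\ge c\,n^{-3}\delta^{-4}\max\{1,h^{-d}\}\ge\ell^{-C}\delta^{-4}\max\{1,\lambda^n/\delta^2\}^{d/4}.$$

For Remark 1, take $h>R$ instead. Then we may use $Q=P_h$, whose parents are strictly exogenous, and the same argument gives $E\ge cn^{-3}\delta^{-4}$.

**Theorem 2.** Take $h=1$. The last term of (9) vanishes because $|x|\ge1$. The law of $x$ conditioned on $|x|\le2$ is not supported on a line, so its value of $\lambda(\cdot)$ is positive by compactness. For $R\ge2$, the measure $\mu$ dominates a fixed multiple of this law. Hence $\lambda(\mu)\ge c$ and, after decreasing $c$, we have $\min\{q,R^2/4\}\ge c^n/\sqrt\delta$.

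If $q\ge1$, the claim follows from (9). If $q<1$, it follows from $E\ge2$. ∎

### A.4 Proof of Proposition 2

Pythagoras' theorem gives $|r_{t-1}|^2-|r_t|^2=w_t^2|x_t|^2$. Thus, on $G$,
$$|r_n|\le h,\qquad\omega\le n^2h^2\le\ell^{-8}.$$

**Acceptance of $S^*$.** We may assume $S^*\ne[D]$ and, by rescaling the target, $\sigma=1$. We verify (4) for $v=1$. On $G$, put
$$\Delta=\beta_{S^*}-\hat\beta,\qquad z=x_{k+1}\cdot\Delta,\qquad z'=z+\sum_tw_t\varepsilon_t .$$
Then $|\Delta|\le|\varepsilon|$, $y=z+\varepsilon_{k+1}$ and $\hat z=z'-r_n\cdot\Delta$. Define
$$\psi_j^\circ=\mathbf 1_G\big(H_j(y;1)-H_j(z';\omega)\big).$$

For a standard Gaussian $\xi$ and constants $a,w,v$, we have $\mathbf EH_j(a+w\xi;v+w^2)=H_j(a;v)$. Both $G$ and $z$ are determined before $\varepsilon_{k+1}$ is drawn, and $w_t$ is determined before $\varepsilon_t$. So $H_j(y;1)$ and $H_j(z';\omega)$ both have conditional mean $z^j$ on $G$. Hence $\mathbf E\psi_j^\circ=0$ under every feedback mechanism.

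The event $|\varepsilon|>\ell^2$ has probability at most $2^{n/2}\exp(-\ell^4/4)$, which is smaller than every power of $\delta$. Outside this event and on $G$, the quantities $|z|,|z'|,|\hat z|,\sqrt\omega$ are at most $3\ell^4h\le1$. There we have $|\psi_j^\circ|\le C(1+\varepsilon_{k+1}^4)$, and the mean value theorem gives
$$|\psi_j(1)-\psi^\circ_j|\le C(\ell^4h)^{j-1}\ell^2|r_n|\le(\ell^5h)^j|r_n|/h . \tag{10}$$
With probability $1-o(1)$, (10) holds in every environment in which $G$ occurs.

We always have $|\psi_j^\circ|\le C(1+|\varepsilon|^4)$, and $\varepsilon_{k+1}$ is independent of $G$. Together with the bounds above, this gives $\mathbf E(\psi_j^\circ)^2\le C\,\mathbf P(G)+1/E$. By Chebyshev's inequality, with probability $1-o(1)$,
$$\Big|\sum_e\psi_j^{\circ,e}\Big|\le\sqrt{\ell(\mathbf EN_G+1)}\qquad\text{and}\qquad\mathbf EN_G+1\le\ell(N_G+1).$$
The second bound is automatic if $\mathbf EN_G+1\le\ell$, and otherwise follows from $\operatorname{Var}N_G\le\mathbf EN_G$. These bounds and (10) prove (4).

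**Rejection of $S\not\supseteq S^*$.** Suppose that Assumption 2 holds. The probability $p=\mathbf P(G)\ge ch^d$ is the same in all environments, and $Ep\ge c\ell^5\delta^{-4}$.

A step of the iteration is skipped with probability at most $1/n$. Otherwise it multiplies $|r_{t-1}|$ by the sine of the angle to an independent uniform direction in $\mathbb R^k$. The mean of this sine increases with $k$, so it is at most $\lambda$. Hence
$$\mathbf E\big[|r_n|\mid G\big]\le h(\lambda+1/n)^{n-k-1}\le Ch\lambda^n . \tag{11}$$
For $k=0$ this bound is trivial.

Write $\rho=\rho_S^e\in[1,5]$. Given $X_S$ and on $G$, the variables $y$ and $\hat z$ are centered Gaussians with variances $\rho(1+a_1)$ and $\rho(a_2+\omega)$, where
$$a_1=|\mathbf X^{-\top}x_{k+1}|^2\le h^2,\qquad a_2=|\mathbf X^{-\top}(x_{k+1}-r_n)|^2\le4h^2,\qquad|a_1-a_2|\le3h|r_n| .$$
For a centered Gaussian of variance $s$, the means of $H_2(\cdot\,;v)$ and $H_4(\cdot\,;v)$ are $s-v$ and $3(s-v)^2$. Thus, on $G$,
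$$\mathbf E[\psi_2(v)\mid X_S]=(1-\omega)(\rho-v)+\rho(a_1-a_2),$$
$$\tfrac13\mathbf E[\psi_4(v)\mid X_S]=(1-\omega^2)(\rho-v)^2+2(a_1-\omega a_2)\rho(\rho-v)+\rho^2(a_1^2-a_2^2).$$

Put $m_i=E^{-1}\sum_e(\rho_S^e-v)^i$ and $f_j(v)=(Ep)^{-1}\sum_e\mathbf E\psi_j^e(v)$. The law of $X_S$ does not depend on $e$. So (11) gives, uniformly in $v$,
$$f_2(v)=(1+o(1))\,m_1+O(h^2\lambda^n), \tag{12}$$
$$f_4(v)=(3+o(1))\,m_2+O(h^2v|m_1|)+O(h^4\lambda^n). \tag{13}$$

Each $\psi_j^e(v)$ is a polynomial in $v$ of degree at most $j/2$, and its coefficients have second moments $O(p)$. Chebyshev's and Markov's inequalities and (11) show that the following bounds hold together with probability $1-o(1)$:
$$\Big|\sum_e\psi_j^e(v)-Epf_j(v)\Big|\le\ell\sqrt{Ep}\,(1+v)^{j/2}\quad\text{for all }v>0\text{ and }j\in\{2,4\},$$
$$N_G+1\le2Ep,\qquad\sum_e\mathbf 1_{G^e}|r_n^e|/h\le\ell Ep\lambda^n .$$

Suppose that these bounds hold and that some $v$ satisfies (4). Since $\ell/\sqrt{Ep}=o(\delta^2)$,
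$$|f_j(v)|\le(1+v)^{j/2}\big(o(\delta^2)+\ell(\ell^5h)^j\lambda^n\big). \tag{14}$$
The choice of $h$ ensures that $\ell(\ell^5h)^2\le1/\ell$ and $\ell(\ell^5h)^4\lambda^n\le\delta^2/\ell^3$.

For $j=2$, (12) and (14) first give $|\bar\rho_S-v|=o(1+v)$, so $v\le6$. They then give
$$h^2|m_1|\le o(\delta^2)+C\ell(\ell^5h)^4\lambda^n=o(\delta^2).$$
For $j=4$, (13) and (14) now give $m_2=o(\delta^2)$. This contradicts (1), which implies $m_2\ge\delta^2$ for every $v$.

Hence $S$ is rejected with probability $1-o(1)$. There are at most $2^D$ sets, and Assumption 2 implies Assumption 1. So with probability $1-o(1)$, the set $S^*$ is accepted and every accepted set contains it, which means that $\tilde S=S^*$. ∎
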